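# Optimal Vector Quantization of Random Compressive Sensing Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the vector quantization bounds of Dai, Pham and Milenkovic can be improved when the codebook is designed for the measurement matrix. Consider $K$-sparse signals in $\mathbb R^N$ with uniform support and i.i.d. Subgaussian amplitudes, and i.i.d. Subgaussian matrices with $m$ rows. When $K\to\infty$, $N/K\to\infty$ and $m$ is proportional to $K\log(N/K)$, we find the limiting distortion rate function of the measurements at every fixed rate. We also find its exact tradeoff with reconstruction distortion. A two-stage quantizer is optimal: it describes part of the signal and treats the rest as Gaussian noise. For Gaussian matrices and *every* source of finite variance, with rate measured by mutual information, two-stage coding is optimal up to a factor $e$ in distortion and a rate overhead that vanishes as $m\to\infty$ at fixed rate. The constant $e$ cannot be reduced.

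## I. Introduction

In compressive sensing (CS), a $K$-sparse signal $X\in\mathbb R^N$ is observed through $m\ll N$ linear measurements $Y=\Phi X$. For a random matrix $\Phi$, on the order of $K\log(N/K)$ measurements permit efficient recovery [2], [3]. The measurements must then be stored with a finite number $R$ of bits each.

Dai, Pham and Milenkovic [1] studied the average distortion of this step. Letting first the dimensions and then $R$ grow, they showed that optimal scalar quantization has distortion asymptotic to $\frac{\pi\sqrt3}{2}K2^{-2R}$. For vector quantization they obtained only bounds. With Gaussian amplitudes, a fixed restricted isometry $\Phi$ and $R\to\infty$, their lower bound is of order $K2^{-2Rm/K}$, while their upper bounds decay as $2^{-2R}$. At very high rate the lower bound has the right exponent, since one can send the support first [4]. At a fixed rate, however, the support may cost more than the whole bit budget, and $K2^{-2Rm/K}$ is negligible compared with $K$ when $m/K$ is large.

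Later work has mostly addressed neighboring quantities. Weidmann and Vetterli [5] compress sparse sources directly by describing their large entries. Soundararajan and Vishwanath [6] map a signal codebook through $\Phi$ and compare distortions up to restricted isometry factors. Coluccia, Roumy and Magli [7] give operational high-rate formulas. Reconstruction distortion under optimal quantization is studied in [8] and, under a replica hypothesis, in [9]. For sublinear sparsity, [10] and [11] find sharp limits of estimation from *memoryless* observations. The variational formula of [11], like ours, balances the cost of locating entries against the energy left over. A vector quantizer designed for $\Phi$ is not a memoryless channel, and to our knowledge its optimal measurement distortion has not been determined.

We prove two kinds of results.

1. For i.i.d. Subgaussian matrices and amplitudes, uniform support, $K,N/K\to\infty$ and $m\propto K\log(N/K)$, we determine the limiting distortion at every fixed $R$. We do so with and without entropy coding and, for fixed-length codes, jointly with the reconstruction distortion. The dimensions grow at fixed rate, as in the inner limit of the scalar result of [1].
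2. For Gaussian matrices and any source of finite variance, we prove a lower bound that matches two-stage coding up to a factor $e$ and a rate overhead $O((1+R)\ln(2m)/\sqrt m)$. Here rate means mutual information. An example shows that $e$ is sharp.

The main contribution is the lower bounds, which hold for codebooks chosen after $\Phi$ is seen. Both place many signals in one quantization cell and expose the matrix one signal at a time. Two-signal versions of this idea are classical in projection theorems for dimension [12], [13], and the dimension profiles of [13] are an analogue of our second result. Related small-ball and moment arguments appear in [14], [15]. For a white Gaussian source, the value of adapting a codebook to a quadratic distortion is studied in [16]. Our upper bounds combine the thresholding of [5] with the universality of Gaussian codebooks [17].

Section II fixes notation, and Section III states the results. Section IV describes the optimal quantizer, and Section V evaluates the formulas. All proofs are in the Appendix.

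## II. Preliminaries

### A. Quantizers and Distortion Rate Functions

We write $\log=\log_2$, $\log^+=\max(\log,0)$, and $\|\cdot\|$ for the Euclidean norm. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere.

A *code of rate $R$* is a list of at most $2^{mR}$ pairs $(c,u)\in\mathbb R^m\times\mathbb R^N$, together with a possibly randomized rule that selects a pair $(\hat Y,\hat X)$ from $Y$. Both may depend on $\Phi$. For $a,b\ge0$, let
$$D^*_{a,b}(R)=\inf_{\text{codes}}\mathrm E_X\big[a\|Y-\hat Y\|^2+b\|X-\hat X\|^2\big].$$
This is a function of $\Phi$. The distortion rate function of [1] is $D^*_{VQ}=D^*_{1,0}$.

We also use the information distortion rate function
$$D^*_I(R)=\inf\big\{\mathrm E\|Y-\hat Y\|^2:\ I(X;\hat Y\mid\Phi)\le mR\big\},$$
where the expectation includes $\Phi$. It lower bounds the distortion of every quantizer followed by a prefix code of expected length at most $mR$. It is convex by time sharing.

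### B. Two Standard Facts

The Donsker–Varadhan inequality [18] states that, for integrable $f(S,T)$ and information in nats,
$$I(S;T)\ge \mathrm E f(S,T)-\mathrm E_T\ln \mathrm E_{S'}e^{f(S',T)},\tag{1}$$
where $S'$ has the law of $S$ and is independent of $T$.

Rogers' covering theorem [19] states that, for $\rho\ge0$ and $m\ge9$, a ball of radius $r$ in $\mathbb R^m$ can be covered by $O(m^{5/2})2^{m\rho}$ balls of radius $2^{-\rho}r$.

## III. Distortion Analysis

### A. Distortion of Vector Quantization

**Assumptions I:**

1. $\Phi=A/\sqrt m$, where the entries of $A$ are i.i.d. from a fixed Subgaussian law with mean zero and variance one.
2. $X$ is independent of $A$, and its support is a uniformly random set of size $K$. Given the support, its nonzero entries are i.i.d. copies of a fixed Subgaussian variable $\xi\neq0$ with $\mathrm E\xi^2=1$.
3. $K\to\infty$, $N/K\to\infty$, and $K\log(N/K)/m\to h\in(0,\infty)$.

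Thus $h$ is the entropy of the support in bits per measurement, and $K=o(m)$. Let $F^{-1}$ be the quantile function of $\xi^2$, and put
$$v(\theta)=\int_0^{1-\theta}F^{-1}(t)\,dt,\qquad 0\le\theta\le1 .$$
This is the fraction of the energy left after the $\theta K$ largest entries are removed. It decreases continuously from $1$ to $0$. Define
$$\Delta(R)=\min_{0\le\theta\le\min(1,R/h)}v(\theta)\,2^{-2(R-\theta h)}.\tag{2}$$

**Theorem 1.** *Under Assumptions I, for every fixed $R>0$,*
$$D^*_{VQ}(R)/K\to\Delta(R)\quad\text{in }L^1 .$$
*Moreover:*

*(a) For every $\epsilon>0$, the supremum over codebooks $\mathcal C$ of size at most $2^{mR}$ of $\Pr_X\{\operatorname{dist}^2(Y,\mathcal C)\le(\Delta(R)-\epsilon)K\}$ tends to zero in probability.*

*(b) If $\xi$ is symmetric and $\Phi$ is replaced by any deterministic matrices with $\|\Phi\|_F^2=N$, then $\limsup D^*_{VQ}(R)/K\le\Delta(R)$.*

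The normalization in (b) is $\mu_1=1$ in the notation of [1]. So, for symmetric amplitudes in this regime, $K\Delta(R)$ is the best asymptotic upper bound that holds for all normalized matrices.

The upper bound spends $\theta h$ bits per measurement on the largest entries of $X$ and the remaining bits on the residual measurements. For the lower bound, we estimate a high moment of the probability of a ball in $\mathbb R^m$. A new signal shares a fraction $\theta$ of its support with the earlier ones with probability about $2^{-m\theta h}$. Its other entries carry energy at least about $Kv(\theta)$ and meet unexposed columns of $\Phi$, so they behave like Gaussian noise. Appendices A and B give the details.

### B. Vector Quantization with Entropy Encoding

The function $\Delta$ need not be convex (see Section V). Let $\breve\Delta$ be its lower convex envelope on $[0,\infty)$.

**Theorem 2.** *Under Assumptions I, $D^*_I(R)/K\to\breve\Delta(R)$ for every fixed $R>0$. The limit is attained by a prefix code whose encoder chooses at random between two fixed-length quantizers.*

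Hence variable-length coding can reduce the distortion even in the limit of infinite dimension.

### C. Reconstruction Distortion

Define
$$\Delta_{a,b}(R)=\min_{0\le\theta\le\min(1,R/h)}v(\theta)\big(a2^{-2(R-\theta h)}+b\big).$$
This function is continuous in $R$. Let $\theta^*$ be the largest minimizer in (2).

**Theorem 3.** *Under Assumptions I, for fixed $R>0$ and $a,b\ge0$,*
$$D^*_{a,b}(R)/K\to\Delta_{a,b}(R)\quad\text{in }L^1 .$$
*Every sequence of rate $R$ codes with $\mathrm E\|Y-\hat Y\|^2/K\to\Delta(R)$ satisfies*
$$\liminf \mathrm E\|X-\hat X\|^2/K\ge v(\theta^*),\tag{3}$$
*and some such sequence attains equality.*

The least normalized reconstruction distortion at rate $R$ is $v(\min(1,R/h))$. Whenever $\theta^*<\min(1,R/h)$, optimizing the measurement distortion therefore forces a worse reconstruction, whichever algorithm is used.

*Remark 1.* Dai, Pham and Milenkovic observed in simulations that a scalar quantizer with smaller measurement distortion can give larger reconstruction distortion. Theorem 3 does not explain that experiment. It shows that for vector quantizers the same conflict can be unavoidable.

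### D. General Sources

**Assumptions II:** The entries of $\Phi\in\mathbb R^{m\times N}$ are i.i.d. $\mathcal N(0,1/m)$. The signal $X$ is independent of $\Phi$ and has an arbitrary law with $\mathrm E\|X\|^2<\infty$. The dimensions are arbitrary.

For a random element $U$ jointly distributed with $X$, let $V(U)=\mathrm E\big[\|X-\mathrm E[X|U]\|^2\,\big|\,U\big]$. The *two-stage function* is
$$\Psi(R)=\inf\big\{\mathrm E\big[V(U)2^{-2\rho(U)}\big]:\ \rho(U)\ge0,\ \ I(X;U)+m\,\mathrm E\rho(U)\le mR\big\}.$$
Here $U$ describes the signal, and $\rho(U)$ bits per measurement describe the residual as if it were white Gaussian noise. The function $\Psi$ depends only on $m$ and the law of $X$.

**Theorem 4.** *There is an absolute constant $C$ such that, under Assumptions II, for all $R\ge0$,*
$$\frac1e\,\Psi\big(R+\gamma_m(1+R)\big)\le D^*_I(R)\le\Psi(R),\qquad \gamma_m=\frac{C\ln(2m)}{\sqrt m}.\tag{4}$$
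*If $X$ is standard Gaussian on a fixed support of size $m$, then $\Psi(R)=m2^{-2R}$ and*
$$\lim_{R\to\infty}\limsup_{m\to\infty}\frac{D^*_I(R)}{\Psi(R)}=\frac1e.\tag{5}$$

The proof, in Appendix C, turns an arbitrary quantizer of $Y$ into a description of $X$ that does not use $\Phi$. The description consists of other signals drawn from the same cell and a few rounded coefficients.

*Remark 2.* By (5), the constant $1/e$ cannot be increased. The upper bound in (4) is asymptotically attained by sparse signals. Indeed, under Assumptions I the first stage of Section IV gives $\limsup\Psi(R)/K\le\breve\Delta(R)$, and Theorem 2 applies.

*Remark 3.* Theorem 4 covers signals with $K$ proportional to $N$, compressible signals and signals with dependent entries. We do not determine the exact distortion for these models, and $\Psi$ is in general not a single-letter expression.

## IV. A Two-Stage Quantizer for CS Measurements

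Fix $\theta\in[0,1]$ and $\rho\ge0$, and let $\tau=1/\log(N/K)$.

The first codebook $\mathcal U_\theta\subset\mathbb R^N$ consists of the vectors with at most $\lfloor\theta K\rfloor$ nonzero entries, all in the grid $\tau\mathbb Z\cap[-1/\tau,1/\tau]$.

For the second codebook, consider the $O(m^2)$ radii $r=\sqrt Ke^{-m}(1+1/m)^j\le2\sqrt Ke^m$, $j=0,1,\dots$. Cover each centered ball of radius $r$ in $\mathbb R^m$ by balls of radius $2^{-\rho}r$, using Rogers' theorem. Let $\mathcal G_\rho$ consist of all the centers and the origin.

> **Algorithm 1: Two-stage quantization**
>
> **Input:** $\Phi$, $Y$, $\theta$, $\rho$.
>
> 1. Draw $\tilde X$ from the conditional law of $X$ given $(\Phi,Y)$.
> 2. Keep the $\lfloor\theta K\rfloor$ entries of $\tilde X$ of largest magnitude, breaking ties uniformly at random. Round them toward zero to the grid, obtaining $U\in\mathcal U_\theta$.
> 3. Find the point $g\in\mathcal G_\rho$ nearest to $Y-\Phi U$.
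>
> **Output:** $\hat Y=\Phi U+g$ and $\hat X=U$.

**Proposition 1.** *Under Assumptions I, this code has rate at most $\theta h+\rho+o(1)$, and*
$$\mathrm E\|Y-\hat Y\|^2\le K\big(v(\theta)2^{-2\rho}+o(1)\big),\qquad \mathrm E\|X-\hat X\|^2\le K\big(v(\theta)+o(1)\big).$$
*The rate bound and the first inequality also hold in the setting of Theorem 1(b).*

We make no claim of computational efficiency for this quantizer.

## V. Examples

Let $\alpha=1/(h\ln2)$, so that $m\sim\alpha K\ln(N/K)$. Evaluating (2) amounts to minimizing $f(\theta)=v(\theta)e^{2\theta/\alpha}$ over $\theta\le\min(1,R/h)$.

*Many measurements.* We have $v(\theta)\le F^{-1}(1-\theta)=-v'(\theta)$ almost everywhere. So $f$ is nonincreasing when $\alpha\ge2$, and $\Delta(R)=v(\min(1,R/h))$ for every amplitude law. It is then optimal to spend all the bits on the signal, and the two distortions do not conflict.

*Amplitudes $\pm1$.* Here $v(\theta)=1-\theta$ and $\ln f$ is strictly concave, so
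$$\Delta(R)=\min\{2^{-2R},\ \max(1-R/h,0)\}.$$
For $\alpha<2$, the two branches cross at a unique $R_c\in(0,h)$, and $\Delta$ is not convex. For $R<R_c$, the measurements are as hard to quantize at fixed length as white Gaussian noise, and $\theta^*=0$. By (3), the output of an asymptotically optimal quantizer then permits no estimate of $X$ that is asymptotically better than $\hat X=0$.

*Gaussian amplitudes.* With $\theta=\Pr(\xi^2>s)$, we have $v(\theta)=\Pr(\chi_3^2\le s)$ and $v'(\theta)=-s$. Thus $f$ is nonincreasing exactly when
$$\alpha\ge\alpha_c=2\max_{s>0}\frac{\Pr(\chi_3^2\le s)}{s}\approx0.428.$$
For $\alpha<\alpha_c$, the function $f$ has an interior local minimum, and $\theta^*$ stays there over an interval of rates. The table gives rounded values of the formulas for $\alpha=1/4$, where $h\approx5.77$.

| $R$ | Least measurement distortion $\Delta(R)$ | Reconstruction distortion it forces, $v(\theta^*)$ | Least reconstruction distortion $v(R/h)$ |
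|---|---|---|---|
| 2 | $6.2\cdot10^{-2}$ | $0.94$ | $0.17$ |
| 4 | $3.9\cdot10^{-3}$ | $0.94$ | $1.6\cdot10^{-2}$ |
| 5 | $9.7\cdot10^{-4}$ | $0.94$ | $1.3\cdot10^{-3}$ |
| 5.5 | $5.4\cdot10^{-5}$ | $5.4\cdot10^{-5}$ | $5.4\cdot10^{-5}$ |

At five bits, one code makes both normalized distortions about $0.0013$. Lowering the measurement distortion to its optimum raises the reconstruction distortion to about $0.94$.

## Appendix

In Appendices A and B, all signals, measurements and codewords are divided by $\sqrt K$. Inequalities involving the dimensions are asserted for large $K$.

### A. Lower Bounds in Theorems 1–3

The sum of the $j$ smallest squared nonzero entries of $X$ is $\int_0^{j/K}F_K^{-1}$, where $F_K^{-1}$ is the empirical quantile function of $K$ copies of $\xi^2$. By the law of large numbers in Wasserstein distance,
$$\mathrm E\int_0^1|F_K^{-1}-F^{-1}|\to0.\tag{6}$$
Also $\|X\|_\infty\to0$ in probability. Hence there is a sequence $\eta\to0$ such that $X$ is *regular* with probability tending to one, in the sense that
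$$\|x\|^2\le2,\qquad\|x\|_\infty\le\eta,\qquad \|x_S\|^2\ge v(1-|S|/K)-\eta\ \ \text{ for all }S\subset\operatorname{supp}x .$$

#### 1) Small Balls for One Vector

Fix $\delta\in(0,1)$. Choose $L$ such that $\mathrm E\min(g^2,L^2)\ge1-\delta/3$ for $g\sim\mathcal N(0,1)$. For $z\ne0$, let $G(z)$ be the event
$$\frac1m\sum_{i=1}^m\min\big\{(Az)_i^2/\|z\|^2,\ L^2\big\}\ge1-\delta .$$

**Lemma 1.** *Fix $t_0>0$ and a sequence $\eta'\to0$. For large $K$, all $z\neq0$ with $\|z\|_\infty\le\eta'\|z\|$, all $c\in\mathbb R^m$ and all $t\ge t_0\|z\|^2$,*
$$\Pr\{G(z)\text{ fails}\}\le e^{-m\delta^2/(2L^4)},\tag{7}$$
$$\Pr\{G(z),\ \|\Phi z-c\|^2\le t\}\le e^{\delta m}\big(t/\|z\|^2\big)^{m/2},\tag{8}$$
$$\Pr\{\|\Phi z-c\|^2\le t\}\le\big(3t/\|z\|^2\big)^{m/2}.\tag{9}$$

*Proof.* Assume $\|z\|=1$. The variables $Z_i=(Az)_i$ are i.i.d. By Lindeberg's theorem, their law tends to $\mathcal N(0,1)$ in bounded Lipschitz distance, uniformly in $z$. So $\mathrm E\min(Z_i^2,L^2)\ge1-\delta/2$, and Hoeffding's inequality gives (7).

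The functions
$$f_{y,t}(w)=\exp\Big(-\frac{(w-y)^2}{2t}+\frac{\min(w^2,L^2)}2\Big),\qquad y\in\mathbb R,\ t\ge t_0,$$
are uniformly bounded and uniformly Lipschitz. Moreover,
$$\mathrm Ef_{y,t}(g)\le(2\pi)^{-1/2}\int e^{-(w-y)^2/(2t)}dw=\sqrt t .$$
Hence $\mathrm Ef_{y,t}(Z_i)\le\sqrt t+o(1)\le e^{\delta/2}\sqrt t$. On the event in (8), $\prod_if_{\sqrt mc_i,t}(Z_i)\ge e^{-\delta m/2}$. Markov's inequality gives (8).

Omitting the second term of the exponent, the same argument bounds the probability in (9) by $e^{m/2}(\sqrt t+o(1))^m\le(3t)^{m/2}$. ∎

#### 2) A Bound for All Codewords at Once

For $d,s>0$, define
$$\Gamma(d,s)=\min\Big\{\theta h+\tfrac12\log^+\frac{v(\theta)}d:\ \theta\in[0,1],\ v(\theta)\le s\Big\}.$$
This function is nonincreasing in both arguments. Considering a minimizing $\theta$ shows that
$$\Gamma(d,s)\le R\quad\Longrightarrow\quad ad+bs\ge\Delta_{a,b}(R).\tag{10}$$

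**Proposition 2.** *Let Assumptions I hold, and let $1/\epsilon$ be a fixed positive integer. There is a set $\mathcal T$ of signals, depending on $A$, with $\Pr\{X\in\mathcal T\}\to1$, such that with probability tending to one over $A$,*
$$\sup_{c,u}\ \mathrm E_X\Big[1_{\mathcal T}(X)\,2^{m\Gamma(\|\Phi X-c\|^2+2\epsilon,\ \|X-u\|^2+2\epsilon)}\Big]\le2^{2\epsilon m}.\tag{11}$$

*Proof.* Take $\delta=\epsilon/4$, $t_0=\epsilon/2$ and $\eta'=\eta/\sqrt\epsilon$ in Lemma 1. Let $\mathcal T$ consist of the regular $x$ such that $\|\Phi x\|\le2$ and $G(x_S)$ holds for every $S\subset\operatorname{supp}x$ with $\|x_S\|^2\ge\epsilon$.

For regular $x$, inequality (7) and Chebyshev's inequality give
$$\Pr_A\{x\notin\mathcal T\}\le2^Ke^{-m\delta^2/(2L^4)}+O(1/m)\to0 .$$
Note that membership of $x$ in $\mathcal T$ depends only on the columns of $A$ in the support of $x$.

*Step 1: moments.* Fix $d,s\in\{\epsilon,2\epsilon,\dots,4\}$. Put $d'=d+\epsilon/2$, $s'=s+\epsilon/2$ and $\Gamma_0=\Gamma(d+\epsilon,s+\epsilon)$. Let $p,q$ be fixed positive integers. For a deterministic $c$ and a deterministic index set $S_0$ of size $qK$, let
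$$W=\Pr_X\big\{X\in\mathcal T,\ \|\Phi X-c\|^2\le d',\ \|X_{S_0^c}\|^2\le s'\big\}.$$
Then $\mathrm E_AW^p$ is the probability that $p$ independent signals $X_1,\dots,X_p$ all satisfy these three conditions.

Condition on the signals. We may assume that all are regular, since otherwise the probability is zero. Let $T_k$ be the support of $X_k$, and set
$$B_k=T_k\setminus(S_0\cup T_1\cup\dots\cup T_{k-1}),\qquad\theta_k=1-|B_k|/K,\qquad w_k=\|(X_k)_{B_k}\|^2 .$$
The columns outside $B_k$ determine whether $X_1,\dots,X_{k-1}$ satisfy the conditions. They also determine $\Phi(X_k)_{B_k^c}$. Given these columns, the probability that $X_k$ satisfies the conditions is at most
$$e^{\delta m}\min\{1,d'/w_k\}^{m/2}\,1\{w_k\le s'\}.$$
This follows from (8) with $z=(X_k)_{B_k}$ if $w_k\ge d'$, and is immediate otherwise.

Regularity gives $w_k+\epsilon/2\ge v(\theta_k)$. The last display is therefore at most
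$$e^{\delta m}\,2^{-\frac m2\log^+\frac{v(\theta_k)}{d+\epsilon}}\,1\{v(\theta_k)\le s+\epsilon\}\le e^{\delta m}2^{-m\Gamma_0}2^{mh\theta_k}.$$
Multiplying over $k$ and averaging over the signals yields
$$\mathrm E_AW^p\le\big(e^{\delta m}2^{-m\Gamma_0}\big)^p\ \mathrm E\prod_{k=1}^p2^{mh\theta_k}.$$

The integer $K\theta_k$ counts the elements of $T_k$ in a set of size at most $(p+q)K$ that is determined by the earlier supports. Consequently,
$$\mathrm E\big[2^{mh\theta_k}\,\big|\,T_1,\dots,T_{k-1}\big]\le\sum_{j=0}^K\binom Kj\Big(\frac{(p+q)K}N\Big)^j2^{mhj/K}=\Big(1+(p+q)\frac KN2^{mh/K}\Big)^K .$$
This is $2^{o(m)}$, because $(K/N)2^{mh/K}=2^{o(m/K)}$ and $m/K\to\infty$. Since $\delta\log e<\epsilon/2$, we obtain $\mathrm E_AW^p\le2^{-pm(\Gamma_0-\epsilon/2)}$. By Markov's inequality,
$$\Pr_A\{W>2^{-m(\Gamma_0-\epsilon)}\}\le2^{-p\epsilon m/2}.\tag{12}$$

*Step 2: all centers.* We claim that with probability tending to one, for all $c,u$ and all $d,s$ in the grid,
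$$\Pr_X\{X\in\mathcal T,\ \|\Phi X-c\|^2\le d,\ \|X-u\|^2\le s\}\le2^{-m(\Gamma(d+\epsilon,s+\epsilon)-\epsilon)}.\tag{13}$$
The event is empty unless $\|c\|,\|u\|\le4$. Let $\zeta=\epsilon/10$ and $q=16/\zeta^2$.

Replace $c$ by the nearest point of a $\zeta$-net of the ball of radius $4$, of size at most $(1+8/\zeta)^m$. This raises $d$ to at most $(\sqrt d+\zeta)^2\le d'$.

At most $qK$ entries of $u$ exceed $\zeta/\sqrt K$ in magnitude. Include their indices in a set $S_0$ of size $qK$. Since $X$ is $K$-sparse, the event in (13) implies $\|X_{S_0^c}\|\le\sqrt s+\zeta\le\sqrt{s'}$.

Thus the left side of (13) is bounded by one of the variables $W$. The number of these variables is at most
$$(4/\epsilon)^2(1+8/\zeta)^m\binom N{qK}\le2^{C_0m},$$
where $C_0$ depends only on $\epsilon$ and $h$. Choose $p>2C_0/\epsilon$. A union bound in (12) proves the claim.

*Step 3: summation.* Classify $X\in\mathcal T$ by rounding each of its two squared errors up to the grid, with one extra class for errors above $4$. For an error above $4$, use the grid value $4$ and replace the corresponding center by $0$. This is allowed because $\|X\|,\|\Phi X\|\le2$ on $\mathcal T$.

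By (13) and the monotonicity of $\Gamma$, each of the $(4/\epsilon+1)^2$ classes contributes at most $2^{\epsilon m}$ to the expectation in (11). ∎

#### 3) Fixed-Length Codes

Fix $A$ satisfying (11), and any list of at most $2^{mR}$ pairs. Apply Markov's inequality and a union bound over the list. Outside a set of signals of probability at most $2^{-\epsilon m}+\Pr_X\{X\notin\mathcal T\}$, every pair in the list satisfies
$$\Gamma\big(\|Y-c\|^2+2\epsilon,\ \|X-u\|^2+2\epsilon\big)\le R+3\epsilon .$$
By (10), every pair then satisfies
$$a\|Y-c\|^2+b\|X-u\|^2\ge\Delta_{a,b}(R+3\epsilon)-2\epsilon(a+b).$$
The bound on the exceptional probability does not depend on the list, and it tends to zero in probability. Since $\epsilon$ can be arbitrarily small, this proves Theorem 1(a). It also proves that, for every $\epsilon'>0$,
$$\Pr_A\{D^*_{a,b}(R)<\Delta_{a,b}(R)-\epsilon'\}\to0.\tag{14}$$

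#### 4) Information-Constrained Codes

Suppose that $I(X;\hat Y\mid\Phi)\le mR$. Let $\mathcal E$ be the event that (11) holds and $X\in\mathcal T$. Define
$$Z=1_{\mathcal E}\,\Gamma\big(\|Y-\hat Y\|^2+2\epsilon,\ \|X\|^2+2\epsilon\big).$$
Apply (1) conditionally on $\Phi$, and use (11) with $u=0$. This gives
$$m\,\mathrm EZ\le mR+\log(1+2^{2\epsilon m})\le m(R+3\epsilon).$$
On $\mathcal E$, (10) gives $\|Y-\hat Y\|^2+2\epsilon\ge\Delta(Z)$. Also $\Delta\le1$ and $\Pr\mathcal E\to1$. The function $\breve\Delta$ is convex and nonincreasing, so Jensen's inequality yields
$$\mathrm E\|Y-\hat Y\|^2\ge\breve\Delta(R+3\epsilon)-2\epsilon-o(1).$$
Letting $\epsilon\to0$ proves the lower bound in Theorem 2.

### B. Upper Bounds in Theorems 1–3

#### 1) Proof of Proposition 1

The rate bound follows from
$$\log|\mathcal U_\theta|\le\log\binom N{\lfloor\theta K\rfloor}+K\log(1+2\tau^{-2})\le m(\theta h+o(1)),\qquad\log|\mathcal G_\rho|\le m(\rho+o(1)).$$

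The pair $(\Phi,\tilde X)$ has the same law as $(\Phi,X)$, and $\Phi\tilde X=Y$. Let $Z=\tilde X-U$, so that $\|Z\|\le\|\tilde X\|$. Rounding an amplitude $\xi$ causes squared error at most $\tau^2+\xi^21\{|\xi|>1/\tau\}$. Together with (6), this gives
$$\mathrm E\|Z\|^2\le v(\theta)+o(1).$$

Next, $\mathrm E\|\Phi Z\|^2=\mathrm E\|Z\|^2$. Under Assumptions I, this holds because $Z$ is independent of $\Phi$. In the setting of Theorem 1(b), it holds because the law of $Z$ is invariant under signed permutations, so that $\mathrm EZZ^{\mathsf T}$ is a multiple of the identity.

By construction, every $w\in\mathbb R^m$ satisfies
$$\operatorname{dist}^2(w,\mathcal G_\rho)\le2^{-2\rho}(1+1/m)^2\|w\|^2+e^{-2m}+e^{-2m}\|w\|^4 .$$
The last term covers the case $\|w\|>e^m$, where we use the origin. Now $\mathrm E\|\Phi Z\|^4\le\mathrm E\|\Phi\|_F^4\,\mathrm E\|X\|^4=O(N^2)$, and $\ln N=o(m)$. Taking $w=\Phi Z$ proves the bound on the measurement distortion.

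For the reconstruction bound, it suffices to show that $\mathrm E\|X-\tilde X\|^2\to0$. This quantity is twice the minimum mean squared error of $X$ given $(\Phi,Y)$. We therefore need only one estimator whose mean squared error vanishes.

Let $X'$ minimize $\|Y-\Phi u\|$ over the $u\in\mathcal U_1$ with $\|u\|\le2$ and $\|u\|_\infty\le\eta$. If $X$ is regular, its rounded version is a candidate. Hence $\|Y-\Phi X'\|\to0$ in probability.

Fix $\beta>0$, and put $t=\beta2^{-2h-2}/3$. For regular $x$ and a candidate $u$ with $\|x-u\|^2\ge\beta$, inequality (9) applies with $t_0=t/16$ and $\eta'=2\eta/\sqrt\beta$. It gives
$$\Pr_A\{\|\Phi(x-u)\|^2\le t\}\le2^{-m(h+1)} .$$
There are at most $2^{m(h+o(1))}$ candidates, so $\Pr\{\|X-X'\|^2\ge\beta\}\to0$. Since $\|X'\|\le2$ and $\mathrm E\|X\|^4$ is bounded, $\mathrm E\|X-X'\|^2\to0$. ∎

#### 2) Completion of the Proofs

Let $\theta$ attain $\Delta_{a,b}(R)$. Apply Proposition 1 with parameters $(1-\epsilon)\theta$ and $(1-\epsilon)(R-\theta h)$, and let $\epsilon\to0$. This gives $\limsup\mathrm ED^*_{a,b}(R)\le\Delta_{a,b}(R)$, and likewise Theorem 1(b). Combined with (14), the bound on the mean implies the $L^1$ convergence in Theorems 1 and 3.

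Every value of $\breve\Delta$ is approached by mixing two values of $\Delta$. Choosing at random between the corresponding quantizers costs one extra bit. This completes the proof of Theorem 2.

To prove (3), let $\theta_b$ attain $\Delta_{1,b}(R)$ for $b>0$. Then $\Delta_{1,b}(R)\ge\Delta(R)+bv(\theta_b)$. A sequence of codes with measurement distortion tending to $\Delta(R)$ must therefore satisfy
$$\liminf\mathrm E\|X-\hat X\|^2\ge v(\theta_b).$$
As $b\to0$, every limit point of $\theta_b$ is a minimizer in (2), and so is at most $\theta^*$. This proves (3). The construction above, with $\theta=\theta^*$ and $\epsilon\to0$ slowly, attains equality. ∎

### C. Proof of Theorem 4

The function $\Psi$ is finite, and it is convex by time sharing. Adding a constant to $\rho$ shows that
$$\Psi(R+s)\le2^{-2s}\Psi(R),\qquad s\ge0.\tag{15}$$

#### 1) The Upper Bound

Take a feasible pair $(U,\rho)$, with $(X,U)$ independent of $\Phi$. Let $W=\Phi(X-\mathrm E[X|U])$, so that $\mathrm E[\|W\|^2\mid U]=V(U)$.

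Given $U$, form $W'$ by adding to $W$ independent white Gaussian noise of variance $V(U)/(m(2^{2\rho}-1))$ per coordinate. If $\rho=0$ or $V(U)=0$, set $W'=0$ instead. Put
$$\hat Y=\Phi\,\mathrm E[X|U]+(1-2^{-2\rho})W' .$$
Its distortion given $U$ is $V(U)2^{-2\rho}$. By the capacity formula for the Gaussian channel,
$$I(X;\hat Y\mid\Phi)\le I(X;U)+I(X,\Phi;W'\mid U)\le I(X;U)+m\,\mathrm E\rho\le mR .$$

#### 2) The Lower Bound

In this part, information and entropy are in nats. Put $r=2R\ln2$. Take any $\hat Y$ with $I(X;\hat Y\mid\Phi)\le mr/2$ and $D=\mathrm E\|Y-\hat Y\|^2<\infty$. Fix $\lambda>0$, and put $\Lambda=r+\lambda D$.

*Step 1: signals from the same cell.* Given $(\Phi,\hat Y)$, draw $X_0,\dots,X_p$ independently from the conditional law of $X$. Each $X_k$ has the law of $X$ and is independent of $\Phi$. Write $X_{<k}=(X_0,\dots,X_{k-1})$. The chain rule and data processing give
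$$I(\Phi;X_0,\dots,X_p)+\sum_{k=1}^pI(X_k;X_{<k})=\sum_{k=1}^pI(X_k;\Phi,X_{<k})\le p\,I(X;\Phi,\hat Y)\le\frac{pmr}2.\tag{16}$$

Let $\bar X_k$ be the average of $X_0,\dots,X_{k-1}$, and let $w_k$ be the squared distance from $X_k$ to their affine hull. By conditional independence,
$$\mathrm E\|\Phi(X_k-\bar X_k)\|^2=(1+1/k)\,\mathrm E\big\|Y-\mathrm E[Y|\Phi,\hat Y]\big\|^2\le(1+1/k)D.\tag{17}$$

Now fix points $x_0,\dots,x_p$, and let $\Phi'$ be an independent copy of $\Phi$. Expose $\Phi'$ successively on the spaces $L_k=\operatorname{span}\{x_i-x_0:i\le k\}$. The vector $x_k-\bar x_k$ lies in $L_k$, and its component orthogonal to $L_{k-1}$ has squared norm $w_k$. Given the restriction of $\Phi'$ to $L_{k-1}$, the vector $\Phi'(x_k-\bar x_k)$ is therefore Gaussian with covariance $(w_k/m)I$.

A Gaussian vector $G$ with this covariance and any mean satisfies $\mathrm Ee^{-m\lambda\|G\|^2/2}\le(1+\lambda w_k)^{-m/2}$. Hence
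$$\mathrm E\exp\Big(-\frac{m\lambda}2\sum_{k=1}^p\|\Phi'(x_k-\bar x_k)\|^2\Big)\le\prod_{k=1}^p(1+\lambda w_k)^{-m/2}.$$
Insert this in (1) to bound $I(\Phi;X_0,\dots,X_p)$ from below. With (16) and (17), we obtain
$$\sum_{k=1}^p\Big[\frac2mI(X_k;X_{<k})+\mathrm E\ln(1+\lambda w_k)\Big]\le pr+\lambda D\sum_{k=1}^p\Big(1+\frac1k\Big).\tag{18}$$

The case $p=1$ and exchangeability show that, for every $k\geq1$,
$$\mathrm E\ln(1+\lambda\|X_k-X_0\|^2)\le2\Lambda.\tag{19}$$
From now on take $p=\lceil\sqrt m\rceil$. By (18), some $k\le p$ satisfies
$$\frac2mI(X_k;X_{<k})+\mathrm E\ln(1+\lambda w_k)\le\Big(1+\frac{1+\ln p}p\Big)\Lambda.\tag{20}$$

*Step 2: a description of the signal.* Let $P$ be the orthogonal projection of $X_k$ onto the affine hull of $X_{<k}$. Gram–Schmidt orthogonalization gives an orthonormal basis of $L_{k-1}$ that depends only on $X_{<k}$. Round the coordinates of $P-X_0$ in this basis toward zero, to multiples $Q_j/(p\sqrt\lambda)$ with $Q_j\in\mathbb Z$. Call the resulting point $\hat P$. There are at most $p$ coordinates, so
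$$\lambda\|X_k-\hat P\|^2\le\lambda w_k+1/p,\qquad|Q_j|\le p\sqrt\lambda\,\|X_k-X_0\| .$$

Since $\sum_{n\in\mathbb Z}(1+|n|)^{-2}<e$, we have $H(Q_j)\le1+2\,\mathrm E\ln(1+|Q_j|)$. By the Cauchy–Schwarz inequality, $(1+|Q_j|)^2\le(1+p^2)(1+\lambda\|X_k-X_0\|^2)$. So (19) gives
$$H(Q)\le p\big(1+\ln(1+p^2)+2\Lambda\big).$$

Record the size of the remaining error by $J=\lceil p\ln(1+\lambda\|X_k-\hat P\|^2)\rceil$. Then $J/p\le\ln(1+\lambda w_k)+2/p$. Since $w_k\le\|X_k-X_0\|^2$, comparison with a geometric law and (19) give
$$H(J)\le1+\mathrm EJ\le3+2p\Lambda .$$

Let $U=(X_{<k},Q,J)$, regarded as a description of $X_k$. It determines $\hat P$ and $J$, so $\ln(1+\lambda V(U))\le J/p$. Also,
$$I(X_k;U)\le I(X_k;X_{<k})+H(Q)+H(J).$$
Combining these bounds with (20) gives
$$\frac2mI(X_k;U)+\mathrm E\ln(1+\lambda V(U))\le(1+\gamma)\Lambda+\gamma,\tag{21}$$
where
$$\gamma=\max\Big\{\frac{1+\ln p}p+\frac{8p}m,\ \ \frac2p+\frac{2p+2p\ln(1+p^2)+6}m\Big\}=O\Big(\frac{\ln(2m)}{\sqrt m}\Big).$$

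*Step 3: the factor $e$.* Choose $\rho(U)=\frac12\log^+(\lambda V(U)/e)$. With $s=\lambda V(U)/e$,
$$2\rho\ln2+\frac\lambda eV(U)2^{-2\rho}=\begin{cases}s,&s\le1,\\1+\ln s,&s>1.\end{cases}$$
In both cases this is at most $\ln(1+es)=\ln(1+\lambda V(U))$.

Write $\psi(t)=\Psi(t/(2\ln2))$, and set
$$r_1=\frac2mI(X_k;U)+2\ln2\cdot\mathrm E\rho,\qquad r'=(1+\gamma)r+\gamma .$$
By (21) and the definition of $\Psi$,
$$r_1+\frac\lambda e\psi(r_1)\le r'+(1+\gamma)\lambda D.\tag{22}$$

The number $r'$ is positive and does not depend on $\lambda$. Suppose that $\psi(r')>0$. By (15), the convex function $\psi$ has a strictly negative subgradient at $r'$. Choose $\lambda$ so that this subgradient is $-e/\lambda$. The left side of (22) is then at least $r'+(\lambda/e)\psi(r')$, and so
$$\psi(r')\le e(1+\gamma)D .$$
This also holds when $\psi(r')=0$. By (15), $\psi(r'+\gamma)\le eD$. This is the lower bound in (4) for any $\gamma_m\ge2\gamma$.

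#### 3) Sharpness of the Constant

Let $X$ be standard Gaussian on a fixed support of size $m$. The maximum entropy bound gives $I(X;U)\ge\frac m2\mathrm E\log(m/V(U))$, in bits. By Jensen's inequality, every feasible $(U,\rho)$ satisfies
$$\mathrm E\big[V(U)2^{-2\rho}\big]\ge2^{\mathrm E\log V(U)-2\mathrm E\rho}\ge m2^{-2R}.$$
A constant $U$ with $\rho=R$ attains this value. So $\Psi(R)=m2^{-2R}$.

Given $\Phi$, the vector $Y$ is Gaussian. Its principal variances $s_1,\dots,s_m$ are the squared singular values of an $m\times m$ submatrix of $\Phi$. Reverse water-filling [18] at level $t$ has distortion at most $mt$ and rate $\frac1{2m}\mathrm E\sum_i\log^+(s_i/t)$.

By the Marchenko–Pastur theorem [20], the mean empirical law of the $s_i$ converges to the law $\nu$ with density $\frac1{2\pi}\sqrt{(4-s)/s}$ on $(0,4)$. This law satisfies $\int\ln s\,d\nu=-1$. Since $\mathrm E\frac1m\sum_is_i=1$, the function $\log^+(s/t)$ is uniformly integrable. The rate therefore converges, as $m\to\infty$, to
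$$\frac12\int\log^+\frac st\,d\nu=\frac12\log\frac1{et}+o(1),$$
where the last term vanishes as $t\to0$.

Fix $\epsilon>0$ and take $t=(1+\epsilon)2^{-2R}/e$. For large $R$, the limiting rate is below $R$. Hence $\limsup_mD_I^*(R)/\Psi(R)\le(1+\epsilon)/e$. In the other direction, (4) gives $D^*_I(R)/\Psi(R)\ge e^{-1}2^{-2\gamma_m(1+R)}$. This proves (5). ∎

## References

[1] W. Dai, H. V. Pham, and O. Milenkovic, "Quantized compressive sensing," arXiv:0901.0749, 2009.

[2] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] V. Goyal, A. Fletcher, and S. Rangan, "Compressive sampling and lossy compression," *IEEE Signal Process. Mag.*, vol. 25, 2008.

[5] C. Weidmann and M. Vetterli, "Rate distortion behavior of sparse sources," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

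[6] R. Soundararajan and S. Vishwanath, "Quantization using compressive sensing," arXiv:1011.1503.

[7] G. Coluccia, A. Roumy, and E. Magli, "Operational rate-distortion performance of single-source and distributed compressed sensing," arXiv:1404.1237.

[8] A. Shirazinia, S. Chatterjee, and M. Skoglund, "Performance bounds for vector quantized compressive sensing," arXiv:1404.7643.

[9] A. Kipnis, G. Reeves, Y. Eldar, and A. Goldsmith, "Compressed sensing under optimal quantization," in *Proc. IEEE ISIT*, 2017.

[10] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[11] C. Luneau, J. Barbier, and N. Macris, "Information theoretic limits of learning a sparse rule," arXiv:2006.11313.

[12] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[13] K. Falconer and J. Howroyd, "Packing dimensions of projections and dimension profiles," *Math. Proc. Cambridge Philos. Soc.*, vol. 121, 1997.

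[14] S. Mendelson, E. Milman, and G. Paouris, "Generalized dual Sudakov minoration via dimension reduction: a program," arXiv:1610.09287.

[15] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. ACM STOC*, 2019.

[16] A. Harbuzova, O. Ordentlich, and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790.

[17] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[18] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[19] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, 1963.

[20] A. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.
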